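# No Learning-Rate Rule Accelerates VR-SGD: One Hard Instance for All Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** VR-SGD has an $O(1/N)$ guarantee after $N$ inner steps on convex problems, yet with large and varying learning rates it has been observed to keep pace with accelerated methods. Since long steps provably accelerate gradient descent, one may hope that some schedule accelerates VR-SGD too. We prove that none does. We construct one smooth convex problem on which every sequence of per-epoch learning rates leaves error $\Omega(1/N)$. The rates may be arbitrarily large, random, adaptive, or chosen with full knowledge of the problem. For condition number $\kappa$, we likewise show that $\Omega(\kappa\log(1/\varepsilon))$ steps are necessary. Both bounds hold for epochs of only two steps, and both are false for epochs of one step. For long epochs we find the sharp constant: the error is at least $(1-o(1))LD^2/(8N)$, which a constant learning rate attains in the batch setting.

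## 1 Introduction

This paper concerns the finite-sum problem
$$\min_{x\in\mathbb R^d}\ F(x)=f(x)+g(x),\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
where each $f_i$ is convex and $L$-smooth and $g$ is a convex regularizer. We write $x^*$ for a minimizer and $D$ for its distance from the initial point. If $F$ is $\mu$-strongly convex, we put $\kappa=L/\mu$.

### 1.1 VR-SGD and Its Learning Rates

VR-SGD, due to Shang et al. [1], is a variant of SVRG [2]. It runs $S$ epochs of $m$ steps, so that $N=mS$, and uses one learning rate $\eta_s$ throughout epoch $s$. For a constant rate, Theorems 1–3 of [1] bound the expected error by
$$O\left(\frac{F(\widetilde x^0)-F(x^*)}{S}+\frac{LD^2}{mS}\right).\tag{2}$$
For strongly convex problems, Theorem 4 of [1] gives the complexity $O((n+\kappa)\log(1/\varepsilon))$ under an additional assumption on the iterates.

The experiments in [1] suggest that more is true. With varying rates, VR-SGD performs like its momentum variant, whose rate is $O(1/S^2)$, and it usually beats Katyusha [3]. The authors attribute this to large learning rates. It is therefore natural to ask how far the guarantees improve when $\eta_1,\dots,\eta_S$ are chosen as well as possible.

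### 1.2 Acceleration by Long Steps

For bounded values of $L\eta_s$, a one-dimensional example rules out acceleration. The difficulty lies in occasional rates far above $2/L$, which are known to help gradient descent (GD). Chebyshev steps fully accelerate GD on quadratics [4]. Silver steps give error $O(N^{-p})$ on all smooth convex functions [5], where $p=\log_2(1+\sqrt2)\approx1.27$. They also give complexity $O(\kappa^{1/p}\log(1/\varepsilon))$ under strong convexity [6]. Consequently, no lower bound that holds for all GD schedules can match the rates in [1].

### 1.3 Our Contributions

We show that the benefit of long steps disappears as soon as each rate is used twice in a row.

- One convex instance forces error $\Omega(LD^2/N)$ for all per-epoch learning rates simultaneously, whenever $m\ge2$ (Theorem 1). Because the instance does not depend on the rates, the bound covers every method of choosing them.
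- When $\log N=o(m)$, the bound becomes $(1-o(1))LD^2/(8N)$ (Theorem 2). In the batch setting, tuning every rate in hindsight then gains no constant factor in the worst case.
- One strongly convex instance forces $\Omega(\kappa\log(1/\varepsilon))$ steps for all rates (Theorem 3).
- The orders in Theorems 1 and 3 persist whenever each long step has a neighbor of comparable size (Theorem 4). Acceleration by step sizes thus requires isolated spikes.

**Table 1.** Lower bounds for $N$ gradient steps on smooth convex functions, with $L=D=1$.

| Learning rates | Lower bound | Covers adaptive rules |
|---|---|---|
| Constant [7], [8] | $\Omega(1/N)$, tight | no |
| Arbitrary, fixed in advance [13] | $\Omega(N^{-p})$, tight | no |
| Arbitrary [14] | $\Omega(1/N^2)$ | yes |
| **Arbitrary, one per epoch, $m\ge2$ (this paper)** | $\Omega(1/N)$, **tight** | **yes** |

## 2 Preliminary and Related Work

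We use the Euclidean norm, write $u_+=\max\{u,0\}$, and denote coordinate $j$ of a vector by $x[j]$.

### 2.1 Basic Assumptions

**Assumption 1 (Smoothness).** Each $f_i$ is convex and has an $L$-Lipschitz gradient.

**Assumption 2 (Strong convexity).** The function $F-\frac\mu2\|\cdot\|^2$ is convex.

All our instances have $g=0$. In that case VR-SGD with mini-batch size $b$ is as follows.

> **Algorithm 1 (VR-SGD [1], Option I).** Set $x^1_0=\widetilde x^0$. For $s=1,\dots,S$:
>
> 1. For $k=0,\dots,m-1$, draw a set $B$ of $b$ indices and put
> $$x^s_{k+1}=x^s_k-\eta_s\Big(\frac1b\sum_{i\in B}\big[\nabla f_i(x^s_k)-\nabla f_i(\widetilde x^{s-1})\big]+\nabla f(\widetilde x^{s-1})\Big).$$
> 2. Put $\widetilde x^s=\frac1m\sum_{k=1}^m x^s_k$ and $x^{s+1}_0=x^s_m$.
>
> Return $\widehat x^S$, the better of $\widetilde x^S$ and $\frac1S\sum_{s=1}^S\widetilde x^s$.

### 2.2 Related Work

Drori and Teboulle [7] showed that a Huber function is a worst case for short constant steps. Arjevani and Shamir [8] proved lower bounds for time-invariant methods. Kornowski and Shamir [15] used the overshoot of a single long step to constrain anytime schedules.

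For arbitrary nonnegative schedules fixed in advance, Ma and Chen [9] improved the classical $\Omega(N^{-2})$ bound. Jung, Cho and Yun [10] strengthened their result. The silver exponents are now known to be optimal: see Ye and Liu [11], Liu and Ye [12], and Jeong and Hong [13]. These bounds allow the hard function to depend on the schedule.

We borrow two ideas from [9]: passing the error to a fresh coordinate at selected long steps, and selecting those steps by rank. Our chain of one-sided Huber functions follows the one in [10]. We add two ingredients. First, adjacent long steps amplify the error by a polynomial factor. Second, this gain pays for a weighted direct sum over all approximate positions of the long steps, which removes the dependence on the schedule. The weights are used as in Kraft's inequality.

Quadratic instances cannot prove our bound for GD. There is a Chebyshev-type polynomial $P$ of degree $S$ with positive roots and $P(0)=1$, such that $|P|\le1$ and $\lambda P(\lambda)^2\le L/(2S+1)^2$ on $[0,L]$. Using each reciprocal root for one epoch gives the residual polynomial $P^m$. The last iterate then has error $O(LD^2/S^2)$ on every quadratic.

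## 3 The Hard Instances

By rescaling, we take $L=D=1$ in this section and in all proofs. The proofs are given in the appendices.

### 3.1 From VR-SGD to Gradient Descent

Suppose that all $f_i$ equal $f$, or differ from it only by linear terms. Then the estimator in Algorithm 1 equals $\nabla f(x^s_k)$ for every sample. Since each epoch starts at the last iterate of the previous one, the inner iterates form a single GD sequence
$$x_t=x_{t-1}-h_t\nabla f(x_{t-1}).\tag{3}$$

**Definition 1.** Fix a horizon $N$. A *schedule* is a sequence $h_1,\dots,h_T\ge0$ with $1\le T\le N$. For $R\ge1$, it is *$R$-regular* if
$$h_t\le R\max\{1,h_{t-1},h_{t+1}\}\quad\text{for all }t,$$
where $h_0=h_{T+1}=0$. An *admissible output* $\widehat x$ is a convex combination of $x_0,\dots,x_T$ that gives $x_T$ weight at least $1/N$.

For $m\ge2$, every schedule of Algorithm 1 is $1$-regular, and both candidates for $\widehat x^S$ are admissible.

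An *instance* is a convex $1$-smooth function with minimum value $0$ at the origin, together with an initial point. The copy of $(\Phi,x_0)$ with *weight* $\omega>0$ is $(\omega\Phi(\cdot/\sqrt\omega),\sqrt\omega\,x_0)$. Weighting multiplies the GD iterates by $\sqrt\omega$ and their function values by $\omega$. A *direct sum* places instances on disjoint sets of coordinates, so GD acts on each separately. Both operations preserve $1$-smoothness and $\mu$-strong convexity.

### 3.2 A Chain for One Pattern of Long Steps

Fix $0<\mu\le1/2$, a threshold $1\le\tau\le1/(2\mu)$, and an integer $K\ge2$.

**Definition 2.** A *$(\tau,K)$-marking* of a schedule is a set $I=\{t_1<\dots<t_K\}$ of steps such that:

1. $h_t\ge\tau$ for $t\in I$;
2. every $t\in I$ has $t-1\in I$ or $t+1\in I$;
3. $h_t\le1/(2\mu)$ for $t\notin I$.

We write $M=\sum_{t\notin I}h_t$, and $k$ for the number of maximal intervals of $I$. Thus $k\le K/2$.

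Put $t_0=0$. *Gap* $j$ consists of the steps $t_{j-1}<t<t_j$, and we define
$$\sigma_j=\sum_{t\in\text{gap }j}h_t,\qquad \ell_j=-\frac1\mu\sum_{t\in\text{gap }j}\log(1-\mu h_t),\qquad q_j=\Big\lceil\frac{2\ell_j}{\tau}\Big\rceil.$$
Condition 3 gives $\sigma_j\le\ell_j\le2\sigma_j$. The vector $q=(q_1,\dots,q_K)$ is the *pattern* of the marking. It lies in the finite set $\mathcal Q=\{0,\dots,\lceil 2N/(\mu\tau)\rceil\}^K$.

Our building block is the one-sided Huber function
$$\varphi_{a,G}(r)=\int_0^r\min\{a u_+,G\}\,du.$$
It is nonnegative, convex and $a$-smooth. We call it *inactive* for $r\le0$, where its derivative is $0$. We call it *saturated* for $r\ge G/a$, where its derivative is $G$.

Let $\Lambda(\ell)=(1-e^{-\mu\ell})/\mu$. Given $q\in\mathcal Q$, put $\bar\ell_j=q_j\tau/2$, $\Delta_0=1$ and $c_0=0$. For $j=1,\dots,K$, put
$$G_j=\frac{e^{-\mu\bar\ell_j}\Delta_{j-1}}{8+2\bar\ell_j},\qquad c_j=G_j\Lambda(\bar\ell_j),\qquad \Delta_j=\frac\tau2e^{-\mu\bar\ell_j}G_j.\tag{4}$$
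On coordinates $x[0],\dots,x[K]$, define
$$\Phi_q(x)=\sum_{j=1}^K\varphi_{1/8,\,G_j}\big(x[j-1]-x[j]-c_{j-1}\big)+\frac\mu2\|x\|^2,\qquad x_0=(1,0,\dots,0).\tag{5}$$
We call term $j$ of the sum *link* $j$. Since $\sum_j(u[j-1]-u[j])^2\le4\|u\|^2$, the function $\Phi_q$ is $1$-smooth. It is also $\mu$-strongly convex, with minimum value $0$ at the origin.

**Lemma 1 (One pattern).** *Suppose a schedule has a $(\tau,K)$-marking with pattern $q$. Then GD on $\Phi_q$ satisfies $x_t[K]=0$ for $t<t_K$, and*
$$x_t[K]\ge\Delta_K\prod_{t_K<i\le t}(1-\mu h_i)\qquad(t_K\le t\le T).$$

The lemma needs no upper bound on the marked steps. It also uses the gaps only to within $\tau/2$, so one chain handles a whole set of schedules.

### 3.3 One Function for All Patterns

Let $\Psi_{\tau,K}$ be the direct sum of the instances $\Phi_q$, $q\in\mathcal Q$, with weights
$$\omega_q=\prod_{j=1}^K\frac1{(q_j+1)(q_j+2)}.$$
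The weights sum to at most $1$, so the initial point has norm at most $1$. This instance depends only on $N,\mu,\tau$ and $K$.

**Lemma 2 (All patterns).** *If a schedule has a $(\tau,K)$-marking, every admissible output of GD on $\Psi_{\tau,K}$ satisfies*
$$\|\widehat x\|^2\ge\frac{\tau^{2(K-k)}}{2^{10K}N^2}\Big(2+\frac{4M}{k\tau}\Big)^{-4k}e^{-8\mu M}.\tag{6}$$

Each marked step that directly follows another contributes a factor $\tau^2$ to (6). This is where the epoch structure is used. If long steps are frequent enough to matter, these factors outweigh all the losses.

## 4 Lower Bound Analysis

In Theorems 1–3, the parameters $n,S\ge1$, $m\ge2$ and $L,D>0$ are arbitrary, and $N=mS$. Each theorem provides a finite-dimensional problem (1) that satisfies Assumption 1 and has $\|\widetilde x^0-x^*\|=D$. Each bound holds on that problem **for all $\eta_1,\dots,\eta_S\ge0$, all mini-batch sizes and all outcomes of the sampling**.

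### 4.1 Lower Bounds: Non-strongly Convex

**Theorem 1 (All epoch lengths).** *There is a problem on which*
$$F(\widehat x^S)-F(x^*)\ge2^{-36}\,\frac{LD^2}{mS}.$$

Hence no choice of rates improves the $1/S$ decay in (2), or the order of its second term. In particular, no choice gives VR-SGD the worst-case rate of its momentum variant. The condition $m\ge2$ is necessary: for $m=1$, Algorithm 1 is GD, and the silver schedule applies.

We have not optimized the constant in Theorem 1. For the long epochs used in practice, we can determine it.

**Theorem 2 (Long epochs).** *Let $\theta=1/(128N)$ and suppose that $m\ge3+8\log_2(1/\theta)$. There is a problem on which*
$$F(\widehat x^S)-F(x^*)\ge\Big(1-\frac1N\Big)\frac{LD^2}{4\bar hN+2},\qquad \bar h=\frac{1+\theta^{-7/(m-3)}}{1-4\theta}=2+O\Big(\frac{\log N}{m}\Big).$$

For example, $m=2n$ exceeds $4\cdot10^4$ for every data set in [1]. For such $m$ and any $N\le10^{10}$, the bound exceeds $LD^2/(8.03N)$.

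The constant $8$ is sharp in the batch setting $b=n$ with $g=0$. Kim [16] proved that on a convex $L$-smooth function, GD with constant rate $h/L$, where $0<h<2$, satisfies
$$f(x_t)-f(x^*)\le\frac{LD^2}{2}\max\Big\{\frac1{2th+1},\,(1-h)^{2t}\Big\}.$$
Take $h=2-N^{-1/2}$ and average over the last epoch. By convexity, the error of $\widehat x^S$ is at most $(1+o(1))LD^2/(8N)$ as $S\to\infty$. This matches Theorem 2 whenever also $\log N=o(m)$.

### 4.2 Lower Bounds: Strongly Convex

**Theorem 3 (Strongly convex).** *For every $0<\mu\le L/2$, there is a problem satisfying Assumption 2 on which*
$$F(\widehat x^S)-F(x^*)\ge\frac\mu2\|\widehat x^S-x^*\|^2\ge\frac{\mu D^2}{4}\exp\Big(-2^{32}\,\frac{mS}{\kappa}\Big).$$

Thus the linear dependence on $\kappa$ in [1] cannot be improved, even to the silver exponent.

### 4.3 Extensions

Theorems 1 and 3 are the case $R=1$ of the following result, which we state for $L=D=1$.

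**Theorem 4 (Regular schedules).** *Let $R\ge1$, $N\ge1$ and $0<\mu\le1/(2R)$. There is a finite-dimensional $\mu$-strongly convex instance $(f,x_0)$ with $\|x_0\|=1$ such that, for every $R$-regular schedule and every admissible output,*
$$\|\widehat x\|^2\ge\tfrac12\exp\big(-2^{32}R^4\mu N\big).\tag{7}$$
*In particular, the choice $\mu=1/(2^{32}R^4N)$ gives $f(\widehat x)\ge1/(2^{36}R^4N)$.*

The theorem also covers the following methods:

- Option II of VR-SGD, which omits the last iterate from each average, when $m\ge3$;
- VR-SGD with varying epoch lengths $m_s\ge2$, such as VR-SGD++ [1], on taking $N=S\max_sm_s$;
- last-iterate SVRG with any per-epoch rule, including the Barzilai–Borwein rule [17];
- GD with any rule that starts with $h_1\le R$ and increases the step by at most a factor $R$ per iteration.

A polynomial loss in $R$ is unavoidable. The silver schedule is $O(N^p)$-regular and has error $O(N^{-p})$. So the exponent $4$ cannot be lowered below $1-1/p\approx0.21$.

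### 4.4 Complexity Analysis

The instance in Theorem 4 does not depend on $m$ and covers every run of at most $N$ steps. Each step evaluates at least one component gradient. Hence, for every sufficiently small $\varepsilon$, there are problems on which VR-SGD needs
$$\Omega\Big(\frac{LD^2}{\varepsilon}\Big)\qquad\text{and}\qquad\Omega\Big(\kappa\log\frac{\mu D^2}{\varepsilon}\Big)$$
evaluations, in the convex and strongly convex cases respectively. This holds however $m\ge2$, $b$ and the rates are tuned.

For $\kappa\ge n$, the second bound matches the complexity in [1] as $\varepsilon\to0$. It exceeds Katyusha's $O((n+\sqrt{n\kappa})\log(1/\varepsilon))$ by a factor of order $\sqrt{\kappa/n}$.

## 5 Conclusions

The $1/S$ rate of VR-SGD and its linear dependence on $\kappa$ cannot be improved by any learning-rate rule. The obstruction is that each rate is used on consecutive steps, and it appears on one instance that serves for all schedules. Any explanation of the acceleration observed in [1] must therefore use more than smoothness and convexity.

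Our bounds do not address the first term of (2), which comes from sampling noise. Also, the dimension of our instances is at least exponential in $N$. For Theorem 4, dimension $N+1$ suffices against any one schedule, since its proof uses a single summand. We do not know whether polynomial dimension suffices against all schedules at once.

## Appendix A: Proofs of Lemmas 1 and 2

Let $\gamma_j\in[0,G_j]$ be the derivative of link $j$ at the current point, and put $\gamma_0=\gamma_{K+1}=0$. A step of size $h$ on $\Phi_q$ is
$$x^+[j]=(1-\mu h)x[j]+h\gamma_j-h\gamma_{j+1}.\tag{8}$$

**Proof of Lemma 1.** We show by induction on $j=0,\dots,K$ that
$$x_t[i]=0\ \text{ for all } i>j,\ t\le t_j,\qquad\text{and}\qquad x_{t_j}[j]-c_j\ge\Delta_j.\tag{9}$$
This holds for $j=0$. Assume it holds for $j-1$.

*Step 1: link $j$ is saturated at $x_t$ for $t_{j-1}\le t<t_j$.* Let $r_t=x_t[j-1]-x_t[j]-c_{j-1}$. The induction hypothesis gives $r_{t_{j-1}}\ge\Delta_{j-1}$.

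If $q_j=0$, the iterate does not move during gap $j$. Since $\Delta_{j-1}=8G_j$ in this case, the link is saturated.

Suppose that $q_j>0$. We first check that $c_{j-1}=0$. For $j=1$ this is the definition. For $j\ge2$, step $t_{j-1}+1$ is unmarked, so step $t_{j-1}-1$ is marked by condition 2. Thus gap $j-1$ is empty, which gives $q_{j-1}=0$ and $c_{j-1}=0$.

Now (8) gives, for every step $t$ in gap $j$,
$$r_t=(1-\mu h_t)r_{t-1}+h_t(\gamma_{j-1}-2\gamma_j+\gamma_{j+1})\ge(1-\mu h_t)r_{t-1}-2h_tG_j.$$
Here $0\le1-\mu h_t\le1$, and $\sigma_j\le\ell_j\le\bar\ell_j$. Iterating and using (4), we obtain
$$r_t\ge e^{-\mu\bar\ell_j}\Delta_{j-1}-2\bar\ell_jG_j=8G_j\qquad(t_{j-1}\le t<t_j).$$

*Step 2: the later links remain inactive.* For $t_{j-1}\le t<t_j$, put $\ell(t)=-\mu^{-1}\sum_{t_{j-1}<i\le t}\log(1-\mu h_i)$. We claim that
$$x_t[j]=G_j\Lambda(\ell(t)),\qquad x_t[i]=0\quad(i>j).$$
The claim holds at $t=t_{j-1}$. If it holds at $t$, then $x_t[j]\le G_j\Lambda(\bar\ell_j)=c_j$, so every link after link $j$ is inactive. Hence $x_{t+1}[i]=0$ for $i>j$. By Step 1, (8) and the identity $1-\mu\Lambda(\ell)=e^{-\mu\ell}$,
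$$x_{t+1}[j]=G_j\big[\Lambda(\ell(t))+h_{t+1}e^{-\mu\ell(t)}\big].\tag{10}$$
If $t+1<t_j$, the right side equals $G_j\Lambda(\ell(t+1))$. This proves the claim and the first part of (9).

*Step 3: the marked step overshoots.* Equation (10) holds at $t=t_j-1$, however large $h_{t_j}\ge\tau$ is. Since $\Lambda$ is concave and $\bar\ell_j-\ell_j\le\tau/2$, we have $\Lambda(\bar\ell_j)-\Lambda(\ell_j)\le\frac\tau2e^{-\mu\ell_j}$. Therefore
$$x_{t_j}[j]-c_j\ge G_j\Big(\tau-\frac\tau2\Big)e^{-\mu\ell_j}\ge\Delta_j,$$
which completes the induction.

Condition 2 gives $t_{K-1}=t_K-1$. So (9) yields $x_t[K]=0$ for $t<t_K$, and $x_{t_K}[K]\ge\Delta_K$. Every later step is unmarked, so $1-\mu h_t\ge0$, and (8) gives $x_t[K]\ge(1-\mu h_t)x_{t-1}[K]$. ∎

**Proof of Lemma 2.** Let $q$ be the pattern of the marking, and put $M'=\sum_j\sigma_j\le M$. By Lemma 1, the last coordinate of the summand $\Phi_q$ is nonnegative at all times. We have $1-\mu h\ge e^{-2\mu h}$ for unmarked steps, and $x_T$ has weight at least $1/N$. Hence
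$$\|\widehat x\|^2\ge N^{-2}\,\omega_q\,\Delta_K^2\,e^{-4\mu(M-M')}.\tag{11}$$

By (4),
$$\frac{\Delta_j}{\Delta_{j-1}}=\frac{\tau}{16+2q_j\tau}\,e^{-\mu\tau q_j}.$$
The first factor equals $\tau/16$ if $q_j=0$. Otherwise it is at least $1/(16(1+q_j))$, because $\tau\ge1$. Only the $k$ indices $j$ at which an interval of $I$ begins can have $q_j>0$. Also $\omega_q\ge2^{-K}\prod_j(1+q_j)^{-2}$. It follows that
$$\omega_q\Delta_K^2\ge2^{-9K}\tau^{2(K-k)}\exp\Big(-2\mu\tau\sum_jq_j\Big)\prod_j(1+q_j)^{-4}.\tag{12}$$

Each of those $k$ indices has $q_j\le1+4\sigma_j/\tau$, so $\sum_jq_j\le k+4M'/\tau$. The arithmetic–geometric mean inequality gives
$$\prod_j(1+q_j)\le\Big(2+\frac{4M}{k\tau}\Big)^k.$$
Since $\mu\tau\le1/2$ and $k\le K/2$, we also have
$$\exp\Big(-2\mu\tau\sum_jq_j\Big)\ge e^{-k-8\mu M'}\ge2^{-K}e^{-8\mu M'}.$$
Substituting these two bounds into (12), and then into (11), proves (6). ∎

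## Appendix B: Proofs of Theorems 1, 3 and 4

**Proof of Theorem 4.** *The instance.* Put $A=2^{25}R^2$. For $1\le j\le N$, define
$$u_j=A\Big(\frac Nj\Big)^{\alpha_j},\qquad \alpha_j=\begin{cases}1,&j\le3,\\5/6,&j\ge4,\end{cases}\qquad \tau_j=\min\Big\{u_j,\frac1{2R\mu}\Big\}.$$
The thresholds $\tau_j$ are nonincreasing and lie in $[1,1/(2\mu)]$. Since $\sum_{j\le N}j^{-5/6}\le6N^{1/6}$,
$$\sum_{j=1}^N\tau_j\le\frac{11}6AN+6AN\le8AN.\tag{13}$$

Take the direct sum of the instances $\Psi_{\tau_K,K}$, $2\le K\le N$, with weights $2^{-K}$. Its initial point has squared norm at most $1/2$. Add the scalar function $\mu y^2/2$, with the initial value $y_0>0$ that makes the total norm $1$. Then $y_0^2\ge1/2$.

*The marking.* Given an $R$-regular schedule, put
$$\beta_t=\min\{h_t,\max\{h_{t-1},h_{t+1}\}\}.$$
Regularity gives $h_t\le R\max\{1,\beta_t\}$. If $\beta_t\ge\tau>0$, then $h_t\ge\tau$ and some neighbor $t'$ has $h_{t'}\ge\tau$. That neighbor also has $\beta_{t'}\ge\tau$.

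Sort these numbers as $\beta_{(1)}\ge\dots\ge\beta_{(T)}$. Let $K$ be the largest index with $\beta_{(K)}\ge\tau_K$, or $K=0$ if there is none. Mark the $K$ steps with the largest values of $\beta_t$. A step of rank $j>K$ has $\beta_t<\tau_j$, so $h_t\le R\tau_j\le1/(2\mu)$. By (13), the unmarked steps have total size
$$M\le8ARN.\tag{14}$$

If $K=0$, every iterate of the scalar summand is at least $y_0e^{-2\mu M}$. Then $\|\widehat x\|^2\ge\frac12e^{-4\mu M}$, and (7) follows from (14).

Suppose that $K\ge1$, and put $\tau=\tau_K$. For $j>K$ we have $\beta_{(j)}<\tau_j\le\tau$, so the marked set is exactly $\{t:\beta_t\ge\tau\}$. Each of its elements has a marked neighbor. Hence $K\ge2$, and the set is a $(\tau,K)$-marking.

The function $k\mapsto(2+4M/(k\tau))^{4k}$ is increasing, and $k\le K/2$. Its value is therefore at most $2^{6K}(1+M/(K\tau))^{2K}$. Also $\tau^{2(K-k)}\ge\tau^K$. Lemma 2, with the additional weight $2^{-K}$, now gives
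$$\|\widehat x\|^2\ge\frac1{N^2}\left[\frac{\tau}{2^{17}\big(1+M/(K\tau)\big)^2}\right]^Ke^{-8\mu M}.\tag{15}$$

*Case 1: $\tau=u_K$.* Put $\rho=N/K\ge1$ and $\alpha=\alpha_K$. By (14), $1+M/(K\tau)\le9R\rho^{1-\alpha}$. The bracket in (15) is thus at least
$$\frac{2^8}{81}\rho^{3\alpha-2}\ge3\rho^{3\alpha-2}.$$
We have $(3\alpha-2)K\ge2$, both for $K\in\{2,3\}$ and for $K\ge4$. So the $K$-th power of the bracket is at least $3^K\rho^2\ge K^2\rho^2=N^2$. Hence
$$\|\widehat x\|^2\ge e^{-8\mu M}\ge\exp(-2^{31}R^3\mu N).$$

*Case 2: $\tau=1/(2R\mu)$.* Put $\nu=2^{17}/\tau=2^{18}R\mu$. Using $z\le e^z$ and $2\le K\le N$, we get
$$N^{-2}\nu^{-K}=(\nu N)^{-2}\nu^{-(K-2)}\ge e^{-3\nu N}.$$
Moreover, $(1+M/(K\tau))^{2K}\le e^{2M/\tau}=e^{4R\mu M}$. By (14) and (15),
$$\|\widehat x\|^2\ge\exp(-3\nu N-12R\mu M)\ge\exp\big(-(2^{20}+96\cdot2^{25})R^4\mu N\big)\ge\exp(-2^{32}R^4\mu N).$$

This proves (7). For $\mu=1/(2^{32}R^4N)$, strong convexity then gives $f(\widehat x)\ge\mu/(4e)\ge1/(2^{36}R^4N)$. ∎

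**Proof of Theorems 1 and 3.** Apply Theorem 4 with $R=1$, and set $f_i=f$ for every $i$. By Section 3.1, Algorithm 1 runs GD with a $1$-regular schedule and returns an admissible output. For general $L$ and $D$, use the function $LD^2f(x/D)$ and the initial point $Dx_0$. This replaces $h_t$ by $L\eta_s$ and $\mu$ by $\mu/L$. ∎

## Appendix C: Proof of Theorem 2

Lemma 2 will handle rates of at least $64$. We first construct a family of instances that handles rates in $[\bar h,64)$.

Put $G=\theta/2$ and $a=1-4\theta$. For $q\in\{0,\dots,64N\}$, define
$$\Xi_q(v,y,w,z)=\varphi_{\theta,G}(v-y)+\varphi_{\theta,G^2}(y-w-qG)+\frac a2w^2+\frac\theta2(w-z-G)_+^2+\frac\theta2z^2,$$
with initial point $(1,0,0,0)$. This function is convex and has minimum value $0$ at the origin. It is $1$-smooth because
$$\theta\big[(v-y)^2+(y-w)^2+(w-z)^2+z^2\big]+aw^2\le v^2+y^2+w^2+z^2.$$

**Lemma 3.** *Under the hypothesis of Theorem 2, suppose that every epoch has rate below $64$ and some epoch has rate $h\ge\bar h$. Then there is a $q$ such that every admissible output of GD on $\Xi_q$ satisfies $\Xi_q(\widehat x)\ge\theta^{-3}/2$.*

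**Proof.** The steps sum to at most $64N=1/(2\theta)$. Step $t$ decreases $v-y$ by at most $2h_tG$, so $v-y\ge1/2=G/\theta$ throughout. The first term is therefore always saturated. The last coordinate obeys
$$z^+=(1-h_t\theta)z+h_t\theta(w-z-G)_+,\tag{16}$$
and so remains nonnegative.

Let $\sigma$ be the sum of the steps before the chosen epoch, and take $q=\lceil\sigma\rceil$. Until that epoch begins, $y$ equals $G$ times the sum of the steps taken, so $y\le qG$, and $w=z=0$. Since $h\ge2$, the first step of the epoch gives $y\ge(q+1)G$, still with $w=0$. From then on $y$ cannot decrease, because $G\ge G^2$.

Put $\xi=w-G^2/a$, and consider the remaining steps of the epoch. We always have $\partial_w\Xi_q\ge aw-G^2=a\xi$. If $\xi\le0$, then $w\le G^2/a\le G/2$. In that case the second term has argument at least $G/2=G^2/\theta$ and is saturated, while the fourth term vanishes. So $\partial_w\Xi_q=a\xi$ when $\xi\le0$. Consequently,
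$$\xi^+=-(ha-1)\xi\quad\text{if }\xi\le0,\qquad \xi^+\le-(ha-1)\xi\quad\text{if }\xi>0.$$

After the first step of the epoch, $\xi=-G^2/a$. Its sign then alternates, and its magnitude grows at each step by a factor of at least $ha-1\ge\theta^{-7/(m-3)}$. Let $i$ be the even number in $\{m-2,m-1\}$. After step $i$ of the epoch,
$$w\ge\xi\ge\theta^{-7}G^2=\theta^{-5}/4,\qquad\text{and hence}\qquad w-G\ge\theta^{-4}.$$

Since $2h\theta\le1$, equation (16) shows that step $i+1\le m$ gives
$$z^+\ge(1-2h\theta)z+h\theta(w-G)\ge2\theta^{-3}.$$
All later steps together retain a fraction at least $\prod_t(1-h_t\theta)\ge1/2$ of this value. The $z$-coordinate of an admissible output is therefore at least $\theta^{-3}/N\ge\theta^{-2}$. The last term of $\Xi_q$ gives the claim. ∎

**Proof of Theorem 2.** Let $f$ be the direct sum of the following instances.

1. The instances $\Psi_{64,K}$ for $2\le K\le N$, built with $\mu=\theta$, with weights $2^{-K}/N$.
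2. The instances $\Xi_q$ for $0\le q\le64N$, each with weight $\theta^2$.
3. The scalar function $\varphi_{1,\gamma}$, where $\gamma=1/(2\bar hN+1)$, with initial point $1$. Its weight is chosen so that the total initial norm is $1$.

Each of the first two groups has total weight at most $1/(2N)$, so the last weight is at least $1-1/N$. Set $f_i=f$ for all $i$. Every summand is nonnegative, so it suffices to bound one of them for each schedule.

*Case 1: some rate is at least $64$.* Mark all steps of size at least $64$. This is a $(64,K)$-marking whose intervals have length at least $m$, so $K\ge km$. Since $M\le64N$, we have $8\theta M\le4$ and $2+4M/(64k)\le6N$. Lemma 2 and the $\theta$-strong convexity of $\Psi_{64,K}$ give
$$f(\widehat x)\ge\frac\theta2\cdot\frac{2^{-K}}N\cdot\frac{64^{2(K-k)}}{2^{10K}N^2}(6N)^{-4k}e^{-4}=\frac{\theta}{2e^4N^3}\cdot\frac{2^K}{(48N)^{4k}}\ge\theta^4\,(2^m\theta^4)^k.$$
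The hypothesis gives $2^m\ge\theta^{-8}$, and $k\ge1$. Hence $f(\widehat x)\ge1$.

*Case 2: all rates are below $64$, and one is at least $\bar h$.* Lemma 3 gives $f(\widehat x)\ge\theta^2\cdot\theta^{-3}/2\ge1$.

*Case 3: all rates are below $\bar h$.* This is the Huber example of [7]. Before weighting, every iterate of the scalar summand is at least $1-\bar hN\gamma=(1+\gamma)/2\ge\gamma$. The same holds for every convex combination of these iterates, whose function value is therefore at least
$$\gamma\Big(\frac{1+\gamma}2-\frac\gamma2\Big)=\frac1{4\bar hN+2}.$$
After weighting, $f(\widehat x)\ge(1-1/N)/(4\bar hN+2)$.

The stated bound holds in all three cases, and rescaling as in Appendix B completes the proof. ∎
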